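\documentclass[]{IEEEtran}

\usepackage{amsmath,amssymb,dsfont,url}

\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{es}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\ran}{ran}

\title{Convergence of LS-EM estimation from relative measurements by counting fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the convergence of LS-EM, the algorithm of Ravazzi, Chan, and Frasca that estimates values on the nodes of a graph from differences corrupted by Gaussian mixture noise. We give a short proof that rests on one descent inequality and one counting argument: the algorithm has only countably many fixed points. The same argument covers the distributed algorithm, and a separate elementary argument covers the runs in which a variance tends to zero. The estimates of the state and of both variances converge for every vector of measurements. The soft classification converges too, unless a tie persists in the projection step. Examples show that the original statements cannot hold without the amendments we make. If ties are broken by a fixed order of the edges, the whole sequence of iterates converges for almost every vector of measurements.
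\end{abstract}

\section{Introduction}
An iterative estimator is usually stopped when its output seems to have settled, so it matters whether its iterates have a limit. We examine this question for estimation from relative measurements, where a vector indexed by the nodes of a graph must be recovered from noisy differences along the edges~\cite{BH}. To handle measurements of unknown quality, Ravazzi, Chan, and Frasca~\cite{RCF} model the noise as a mixture of two Gaussians. Their LS-EM algorithm alternates Weighted Least Squares (WLS) with a regularized and projected form of Expectation-Maximization (EM)~\cite{DLR}. Their main result, \cite[Theorem~5]{RCF}, states that the whole sequence of iterates converges to a fixed point.

The proof in~\cite{RCF} goes through four lemmas, with nested case distinctions on diverging variances and on supports. Its last step infers convergence from the facts that the iterates are bounded and their increments vanish. These facts do not suffice, as the sequence $\sin\sqrt t$ shows, and a generalized EM sequence can indeed accumulate on a whole circle~\cite{Boyles}. We know of no other proof of the theorem.

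\subsubsection*{Our contribution}
We prove that LS-EM has countably many fixed points. A bounded sequence with vanishing increments and countably many accumulation points converges, so one descent inequality finishes the proof. This takes Appendices~\ref{app:tools} and~\ref{app:regular}, and it covers every run for which the limit equations of~\cite{RCF} are defined. It needs no rates and no tracking of supports, and the deepest result it quotes is the Newton--Puiseux theorem. The remaining runs, in which a variance vanishes, are treated in Appendix~\ref{app:collapse}. No result of~\cite{RCF} is used.

We keep the hypotheses of~\cite[Theorem~5]{RCF}, but its literal conclusion is false and we amend it in two places. First, a variance may tend to zero, and then the limit weights and posteriors are undefined. Second, under the tie-breaking convention of~\cite{RCF}, the classification may jump forever between tied edges. When ties are broken by a fixed order of the edges, we exclude this for almost all data; the remaining null set is left undecided. We also correct the step size bound of the distributed algorithm.

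\subsubsection*{Organization of the paper}
Section~\ref{sect:problem} recalls the model and discusses earlier work. Sections~\ref{sect:central} and~\ref{sect:distrib} state the results for the two algorithms. Section~\ref{sect:examples} gives the counterexamples and Section~\ref{sect:outro} concludes. The proofs are collected in the Appendix.

\subsubsection*{Notation}
The graph $\G=(\V,\E)$ is connected and has $m$ edges and incidence matrix $A\in\{0,\pm1\}^{\E\times\V}$. The elements of $\ker A^\top$ are called circulations. We write $\ind$ for the all-ones vector and $\ind_S$ for the indicator of a set $S$. For a positive vector $w$, we put $W=\mathrm{diag}(w)$ and $\|r\|_w^2=\sum_ew_er_e^2$. In an iteration, a symbol without a time index refers to time $t$ and a primed symbol to time $t+1$. The letters $c,C$ denote positive constants that do not depend on $t$ and may change from line to line; $f\asymp g$ means $cg\le f\le Cg$. Finite sets count as countable.

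\section{Relative measurements with mixture noise}\label{sect:problem}
A vector $b\in\R^\E$ of measurements is given, and the \emph{residual} of $x\in\R^\V$ is $r=b-Ax$. The noise on an edge is modeled as a centered Gaussian whose standard deviation is $\beta$ with probability $p\in(0,\frac12)$ and $\alpha$ otherwise. With $q=p/(1-p)$, the posterior probability $\xi_e=\xi_e(x,\alpha,\beta)$ that edge $e$ is of type $\beta$ is given by
\begin{equation}\label{eq:xi}
\frac{\xi_e}{1-\xi_e}=q\,\frac{\alpha}{\beta}\,\e^{y_e},\qquad
y_e=\frac{r_e^2}{2}\Big(\frac1{\alpha^2}-\frac1{\beta^2}\Big).
\end{equation}
A soft classification $\pi\in[0,1]^\E$ defines the weights
\begin{equation}\label{eq:w}
w_e=\frac{1-\pi_e}{\alpha^2}+\frac{\pi_e}{\beta^2}.
\end{equation}

\subsection{The Weighted Least Squares step}
For positive weights, let $L_W=A^\top WA$. The minimizer of $\|b-Ax\|_w$ subject to $\ind^\top x=0$ is
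\begin{equation}\label{eq:wls}
\widehat x(w)=L_W^\dag A^\top Wb=(L_W+\ind\ind^\top)^{-1}A^\top Wb.
\end{equation}
It is a rational function of $(w,b)$ with coefficients in $\Q$, and it does not change when $w$ is rescaled. Any $x$ with $\ind^\top x=0$ is recovered from its residual as $x=A^\dag(b-r)$, so we pass freely between $x$ and $r$.

\begin{lemma}[WLS residuals]\label{lem:wls}
There is a constant $K$, depending only on $\G$ and $b$, such that for all positive weights the residual $r$ of $\widehat x(w)$ satisfies:
\begin{enumerate}
\item $\|\tilde r\|_w^2=\|r\|_w^2+\|\tilde r-r\|_w^2$ for every residual $\tilde r$;
\item $|r_e|\le\|b\|_1$ and $w_e|r_e|\le K\|r\|_w^2$ for every edge $e$.
\end{enumerate}
\end{lemma}

Bounds on WLS solutions that are uniform in the weights are classical; see~\cite{Stewart}.

\subsection{Relations with literature}
We view EM as alternating minimization, following Neal and Hinton~\cite{NH} and~\cite{RCF}. The passage from vanishing increments and few stationary points to convergence is due to Ostrowski~\cite{Ostrowski}. Wu~\cite{Wu} applied it to EM, with the discreteness of the stationary points as a hypothesis; see also~\cite[Sect.~3.3]{CH}. Another route uses the Kurdyka--\L{}ojasiewicz inequality~\cite{ABS,Noll}. Its standard form concerns a fixed objective, whereas the objective of LS-EM contains a regularization parameter that decays no faster than $1/\log t$.

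The work closest to our counting argument is that of Wang~\cite{Wang}, extended by Okuno~\cite{Okuno} and by Am\'endola and Rodriguez~\cite{AR}. These authors prove that a Gaussian mixture density has finitely many critical points. They observe that at a critical point the exponents are algebraic over their own exponentials, and then apply analytic curve selection and Ax's transcendence theorem~\cite{Ax}. We use the same observation, which here requires eliminating the unknown variances. Since countability is enough for us, we can replace both of their tools by a Jacobian computation. The counting of nonsingular solutions of exponential systems is standard in the theory of exponential fields~\cite[Remark~3.4]{Kirby}, and the constant-term identity in our computation comes from the proof of Jacobi's residue formula; see~\cite[Lemma~3.12]{Xin}.

\section{Centralized algorithm}\label{sect:central}
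Fix an integer $s$ with $1\le s<m$ and a constant $c_1>0$. A \emph{projection} of $\xi\in[0,1]^\E$ is a vector obtained from $\xi$ by setting $s$ smallest entries to zero. As in~\cite{RCF}, $\mathcal P_s$ is a map that selects one projection of each vector; we call this selection the tie-breaking rule. LS-EM starts from $\pi^{(0)}=0$, $\epsilon_0=1$, and $\alpha_0,\beta_0>0$. With $w$ given by~\eqref{eq:w}, it iterates
\begin{subequations}\label{eq:algo}
\begin{gather}
x'=\widehat x(w),\qquad \xi'=\xi(x',\alpha,\beta),\qquad \pi'=\mathcal P_s(\xi'),\label{eq:step}\\
\alpha'^2=\frac{\epsilon+\sum_e(1-\pi'_e)r_e'^2}{\|\ind-\pi'\|_1},\quad
\beta'^2=\frac{\epsilon+\sum_e\pi'_er_e'^2}{\|\pi'\|_1},\label{eq:M}\\
\epsilon'=\min\Big\{\epsilon,\ \frac1{\log(t+1)}+c_1\|x'-x\|\Big\},\label{eq:eps}
\end{gather}
\end{subequations}
where $1/\log1=+\infty$, so that $\epsilon_1=1$. This is~\cite[Algorithm~1]{RCF} run without stopping. We have dropped from~\eqref{eq:eps} a multiple of $\dim\ker L_W-1$, which is always zero because the weights are positive.

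Let $D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\ge0$. Our Lyapunov function is
\begin{align*}
F(x,\pi,\alpha,\beta,\epsilon)={}&\frac12\|r\|_w^2+\frac\epsilon2\Big(\frac1{\alpha^2}+\frac1{\beta^2}\Big)+\sum_eD(\pi_e\|p)\\
&+\|\ind-\pi\|_1\log\alpha+\|\pi\|_1\log\beta.
\end{align*}
It differs from the function $\tilde V$ of~\cite{RCF} only in the term containing $\epsilon$. The change is needed because~\eqref{eq:M} minimizes $F$ but in general does not minimize $\tilde V$.

\begin{proposition}[Descent]\label{prop:descent}
Let $\psi(u)=u-1-\log u$ and $F_t=F(x^{(t)},\pi^{(t)},\alpha_t,\beta_t,\epsilon_{t-1})$. For $t\ge1$ we have $\|r\|_w^2\le m$,
\begin{equation}\label{eq:size}
0\le F_t-\|\ind-\pi\|_1\log\alpha-\|\pi\|_1\log\beta\le C,
\end{equation}
and
\begin{equation}\label{eq:descent}
\begin{split}
2(F_t-F_{t+1})\ge{}&\|r'-r\|_w^2+\|\ind-\pi'\|_1\,\psi(\alpha'^2/\alpha^2)\\
&+\|\pi'\|_1\,\psi(\beta'^2/\beta^2).
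\end{split}
\end{equation}
\end{proposition}

We call $(x,\pi,\alpha,\beta)$, with $\alpha,\beta>0$, a \emph{fixed point} if
\begin{subequations}\label{eq:fix}
\begin{gather}
x=\widehat x(w),\qquad \pi\text{ is a projection of }\xi(x,\alpha,\beta),\label{eq:fix1}\\
\alpha^2=\frac{\sum_e(1-\pi_e)r_e^2}{\|\ind-\pi\|_1},\qquad
\beta^2=\frac{\sum_e\pi_er_e^2}{\|\pi\|_1}.\label{eq:fix2}
\end{gather}
\end{subequations}
These are the limit equations of~\cite[Theorem~5]{RCF} with $\epsilon^\infty=0$, except that any projection is allowed when there are several.

\begin{proposition}[Counting]\label{prop:count}
For every connected graph and every $b$, the set of fixed points is countable.
\end{proposition}

Let $S_t$ be the set of $s$ edges zeroed in $\pi^{(t)}$. A run has a \emph{persistent tie} if $S_t$ changes infinitely often and, in addition, the gap between the $s$-th and the $(s+1)$-th smallest entries of $\xi^{(t)}$ has lower limit zero.

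\begin{teo}[Convergence of LS-EM]\label{thm:main}
For every $b\in\R^\E$, all $\alpha_0,\beta_0>0$, and every tie-breaking rule, the sequence $(x^{(t)},\alpha_t,\beta_t,\epsilon_t)$ converges to a limit $(x^\infty,\alpha_\infty,\beta_\infty,0)$. The vector $\pi^{(t)}$ converges unless the run has a persistent tie, and its nondecreasing rearrangement always converges. Let $\pi^\infty$ be any accumulation point of $\pi^{(t)}$.
\begin{enumerate}
\item If $\alpha_\infty\beta_\infty>0$, then $(x^\infty,\pi^\infty,\alpha_\infty,\beta_\infty)$ is a fixed point.
\item If $\alpha_\infty\beta_\infty=0$, then~\eqref{eq:fix2} still holds, and $x^\infty$ minimizes $\|b-Ax\|$ among the vectors whose residual vanishes wherever the residual of $x^\infty$ does.
\end{enumerate}
\end{teo}

The proof is in Appendices~\ref{app:regular} and~\ref{app:collapse}. The following complement is not used in it and is proved in Appendix~\ref{app:ties}.

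\begin{proposition}[Fixed priorities]\label{prop:ties}
Suppose that tied entries are zeroed according to a fixed order of the edges. Then, for Lebesgue almost every $b$, the whole sequence $(x^{(t)},\pi^{(t)},\alpha_t,\beta_t,\epsilon_t)$ converges for all $\alpha_0,\beta_0>0$.
\end{proposition}

Under the noise model, $b$ has a density, so this convergence has probability one.

\section{Distributed algorithm}\label{sect:distrib}
Distributed LS-EM~\cite[Algorithm~2]{RCF} keeps $0<\alpha<\beta$ fixed. It starts from $x^{(0)}=0$ and $\pi^{(0)}=0$ and iterates
\begin{equation}\label{eq:dalgo}
x'=x+\tau A^\top W(b-Ax),\qquad \pi'=\xi(x',\alpha,\beta).
\end{equation}

\begin{teo}[Convergence of Distributed LS-EM]\label{thm:distrib}
Let $0<\tau<2\alpha^2/\|A\|^2$. For every $b\in\R^\E$, the iterates~\eqref{eq:dalgo} converge to a pair $(x,\pi)$ with $x=\widehat x(w)$ and $\pi=\xi(x,\alpha,\beta)$.
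\end{teo}

The condition in~\cite[Theorem~6]{RCF} is $\tau<\alpha/\|A\|^2$. Our range contains that one when $\alpha\ge\frac12$, and Example~\ref{es:step} shows that the original condition is insufficient for small $\alpha$. Since the objective is now fixed, the theorem could also be derived from~\cite{ABS} or from~\cite{Okuno,AR}. Appendix~\ref{app:distrib} obtains it in a few lines by the argument used for LS-EM.

\section{Examples}\label{sect:examples}
Each of the following examples accounts for one amendment.

\begin{es}[Vanishing variances]
If $\G$ is a tree, then every $b$ belongs to $\ran A$. The first paragraph of Appendix~\ref{app:collapse} shows that $\alpha_t,\beta_t\to0$, so~\eqref{eq:xi} and~\eqref{eq:w} have no meaning at the limit.
\end{es}

\begin{es}[A persistent tie]
Let $\G$ be an $n$-cycle with two pendant edges, let $s=1$, and let $b$ be the unit circulation around the cycle. Choose $\delta>0$ so small that the posteriors~\eqref{eq:xi} lie in $[p/2,1/2]$ whenever $|r_e|\le1$ and $\alpha,\beta\in[1-\delta,1+\delta]$. Suppose that $\pi$ is constant on the cycle and that $1-\delta\le\alpha<\beta\le1+\delta$. Then $x'=0$, $r'=b$, and the two pendant edges share the smallest posterior $a$. Whichever of them is zeroed,
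\[
\alpha'^2=1+\frac{\epsilon-(2-a)}{\|\ind-\pi'\|_1},\qquad
\beta'^2=1+\frac{\epsilon-a}{\|\pi'\|_1}.
\]
Here $np/2\le\|\pi'\|_1\le\|\ind-\pi'\|_1$ and
\[
\frac a{\|\pi'\|_1}\le\frac1{n+1}<\frac{2-a}{\|\ind-\pi'\|_1}.
\]
For large $n$, our supposition therefore passes from $t$ to $t+1$, and we choose $\alpha_0,\beta_0$ so that it holds at $t=0$. The sequence $\xi^{(t)}$ does not depend on the tie-breaking rule. It takes infinitely many values, because $\xi^{(t+1)}$ determines $\alpha_t$, and hence $(\xi^{(t)},\xi^{(t+1)})$ determines $\epsilon_{t-1}$, which equals $1/\log(t-1)$ for $t\ge4$. Split these values into two infinite classes. Let $\mathcal P_1$ zero the first pendant edge on one class and the second on the other. Then $\pi^{(t)}$ does not converge, although both variances stay close to one.
\end{es}

\begin{es}[Step size]\label{es:step}
Take a single edge, $b=1$, $\alpha=0.01$, $\beta=0.05$, and $\tau=0.004$. Then $\tau<\alpha/\|A\|^2=0.005$. Iteration~\eqref{eq:dalgo} gives $r'=(1-2\tau w)r$ with $w\ge400$, so $|r'|\ge2.2\,|r|$ and the iterates diverge.
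\end{es}

\section{Concluding remarks}\label{sect:outro}
We have derived the convergence of both LS-EM algorithms from descent and from the countability of their fixed points. When the variances stay away from zero, the argument uses nothing about the regularization except that it decreases to zero.

Two questions remain. First, we do not know whether Proposition~\ref{prop:ties} holds for every $b$. Second, the comments that follow the theorems in~\cite{RCF} describe the limit as a local optimum. That property is not part of those theorems and does not follow from the fixed point equations. We do not claim it, and it would be useful to know when it holds.

\appendix
\subsection{Descent and counting}\label{app:tools}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:wls}]
The normal equations say that $Wr$ is a circulation, which gives the first claim. Orient each edge along its flow. A nonzero circulation contains a directed cycle; subtract the smallest flow along that cycle and repeat. This yields $Wr=\sum_ja_j\chi_j$, where $a_j>0$ and $\chi_j\in\{0,\pm1\}^\E$ is a cycle vector whose nonzero entries have the signs of $r$. Thus $\chi_j^\top b=\chi_j^\top r$ is the sum of $|r_e|$ over the $j$-th cycle. Every edge with $r_e\ne0$ lies on one of these cycles, so $|r_e|\le\|b\|_1$. Since $\G$ has finitely many cycles, the positive numbers $\chi_j^\top b$ are at least $1/K$ for some $K=K(\G,b)$. Hence
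\[
w_e|r_e|\le\sum_ja_j\le K\sum_ja_j\chi_j^\top r=K\|r\|_w^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:descent}]
By~\eqref{eq:M} we have $\|r\|_w^2+\epsilon_{t-1}(\alpha^{-2}+\beta^{-2})=m$. As $D(\cdot\|p)$ is bounded, this gives $\|r\|_w^2\le m$ and~\eqref{eq:size}.

We now update the arguments of $F$ one at a time. Replacing $\epsilon_{t-1}$ by $\epsilon_t$ does not increase $F$. Replacing $x$ by $x'$ lowers $2F$ by $\|r'-r\|_w^2$, by Lemma~\ref{lem:wls}. As a function of $\pi$, $F$ then equals $\sum_eD(\pi_e\|\xi'_e)$ plus a constant. Since $D(v\|v)=0$ and $D(0\|v)$ increases with $v$, the vector $\pi'$ minimizes this sum among vectors with at least $s$ zeros, and $\pi$ is such a vector. Finally, the terms of $2F$ that contain $\alpha$ now add up to $\|\ind-\pi'\|_1(\alpha'^2/\alpha^2+\log\alpha^2)$. Replacing $\alpha$ by $\alpha'$ lowers them by $\|\ind-\pi'\|_1\psi(\alpha'^2/\alpha^2)$. The same computation applies to $\beta$.
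\end{IEEEproof}

\begin{lemma}[Ostrowski's criterion]\label{lem:ost}
A bounded sequence in $\R^n$ with increments tending to zero and countably many accumulation points converges.
\end{lemma}
\begin{IEEEproof}
In each coordinate, every number between the lower and the upper limit is that coordinate of some accumulation point. By countability the two limits agree.
\end{IEEEproof}

We shall use the Newton--Puiseux theorem~\cite[Ch.~IV, Theorem~3.1]{Walker}: if $\mathbb K$ is an algebraically closed field of characteristic zero, then so is the field $\bigcup_{n\ge1}\mathbb K((U^{1/n}))$ of formal Puiseux series. Applying it $d$ times, starting from $\mathbb C$, we obtain an algebraically closed field $\mathbb P$. Its elements are formal sums of monomials $U^a=U_1^{a_1}\cdots U_d^{a_d}$, $a\in\Q^d$, with complex coefficients, and each coefficient of a product is a finite sum. The termwise rule $\Theta_jU^a=a_jU^a$ defines derivations $\Theta_1,\dots,\Theta_d$ of $\mathbb P$.

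\begin{lemma}[Countability]\label{lem:count}
Let $\F\subset\R$ be a countable field. Only countably many $y\in\R^m$ have all their entries algebraic over $\F(\e^{y_1},\dots,\e^{y_m})$.
\end{lemma}
\begin{IEEEproof}
Take such a $y$ and renumber its entries so that $u=(\e^{y_1},\dots,\e^{y_d})$ is a transcendence basis of that field over $\F$. All entries of $y$ are algebraic over the countable field $\F(u)$. It thus suffices to show that, for $d\ge1$, there are countably many possibilities for $(y_1,\dots,y_d)$.

For $i\le d$, clear denominators in the minimal polynomial of $y_i$ over $\F(u)$. This gives $P_i\in\F[U_1,\dots,U_d,Y]$ with $P_i(u,y_i)=0\ne\partial_YP_i(u,y_i)$. Hence $(y_1,\dots,y_d)$ solves the system
\[
P_i(\e^{z_1},\dots,\e^{z_d},z_i)=0,\qquad i=1,\dots,d.
\]
There are countably many such systems, and each has countably many isolated solutions. By the inverse function theorem, it remains to prove that the Jacobian
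\[
J=\det\big(\delta_{ij}\partial_YP_i(u,y_i)+u_j\partial_{U_j}P_i(u,y_i)\big)_{i,j\le d}
\]
is not zero.

Since $\mathbb P$ is algebraically closed, the substitution $u_j\mapsto U_j$ extends to an $\F$-embedding of $\F(u,y_1,\dots,y_d)$ in $\mathbb P$. Let $Y_i$ be the image of $y_i$. Applying $\Theta_j$ to $P_i(U,Y_i)=0$ gives $U_j\partial_{U_j}P_i=-\partial_YP_i\cdot\Theta_jY_i$. The image of $J$ is therefore
\[
\det\big(\delta_{ij}-\Theta_jY_i\big)\prod_i\partial_YP_i(U,Y_i).
\]
The factors $\partial_YP_i(U,Y_i)$ are nonzero. The determinant is $1$ plus a signed sum of minors $\det(\Theta_jY_i)_{i,j\in I}$ with $I\ne\emptyset$, and we claim that each minor has constant term zero. By multilinearity we may take $Y_i=U^{a^{(i)}}$. The minor is then
\[
\det\big(a^{(i)}_j\big)_{i,j\in I}\;U^{\sum_{i\in I}a^{(i)}} .
\]
If the exponent is zero, the rows of this matrix sum to zero, which proves the claim. So $\det(\delta_{ij}-\Theta_jY_i)$ has constant term $1$, and $J\ne0$.
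\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:count}]
Let $\F$ be the field generated by $p$ and the entries of $b$. Given a fixed point, define $y$ by~\eqref{eq:xi} and put $\mathbb L=\F(\e^{y_e}:e\in\E)$. Set $a_e=0$ where $\pi_e=0$, and $a_e=q\e^{y_e}$ elsewhere. For $\lambda\ge0$ let
\[
\pi_e(\lambda)=\frac{a_e\lambda}{1+a_e\lambda},\qquad
w(\lambda)=\ind-\pi(\lambda)+\lambda^2\pi(\lambda),
\]
and let $r(\lambda)$ be the residual of $\widehat x(w(\lambda))$. At $\lambda=\alpha/\beta$ these are $\pi$, $\alpha^2w$, and $r$. By~\eqref{eq:fix2}, the ratio $\alpha/\beta$ is a zero of
\[
R(\lambda)=\frac{\sum_e(1-\pi_e(\lambda))r_e(\lambda)^2}{\sum_e(1-\pi_e(\lambda))}
-\lambda^2\,\frac{\sum_e\pi_e(\lambda)r_e(\lambda)^2}{\sum_e\pi_e(\lambda)} ,
\]
a rational function with coefficients in $\mathbb L$. As $\lambda\downarrow0$ it tends to $\|r(0)\|^2/m$. This limit is positive, since $b\in\ran A$ would give $r=0$ and $\alpha=0$. Thus $R\not\equiv0$ and $\alpha/\beta$ is algebraic over $\mathbb L$. So are, in turn, $\pi$, $x$, $\alpha$, $\beta$, and $y$. By Lemma~\ref{lem:count} there are countably many possible $y$. For each of them, countably many numbers are algebraic over $\mathbb L$.
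\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}: variances bounded away from zero}\label{app:regular}
Assume that $\alpha_t,\beta_t\ge c$ for all $t$. The residuals are bounded by Lemma~\ref{lem:wls}, and $\alpha_t$ is bounded by~\eqref{eq:M}, because $\|\ind-\pi'\|_1\ge s$. By~\eqref{eq:xi}, $\xi'_e/(1-\xi'_e)\ge c/\beta$ on every edge. At least one entry survives the projection, so $1/\|\pi'\|_1\le1+C\beta$, and~\eqref{eq:M} gives $\beta'^2\le C(1+\beta)$. Hence $\beta_t$ is bounded and $\|\pi'\|_1\ge c$.

By~\eqref{eq:size}, $F_t$ is bounded below, so the three nonnegative terms on the right of~\eqref{eq:descent} tend to zero. Therefore the increments of $x^{(t)}$, $\alpha_t$, and $\beta_t$ tend to zero, and $\epsilon_t\to0$ by~\eqref{eq:eps}. The relation ``$\pi$ is a projection of $\xi$'' is preserved under limits. Passing to the limit in~\eqref{eq:algo}, we see that every accumulation point of $(x^{(t)},\pi^{(t)},\alpha_t,\beta_t)$ is a fixed point. By Proposition~\ref{prop:count} and Lemma~\ref{lem:ost}, $(x^{(t)},\alpha_t,\beta_t)$ converges.

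It follows that $\xi^{(t)}$ has a limit $\xi^\infty$. The accumulation points of $\pi^{(t)}$ are projections of $\xi^\infty$, so they have the same nondecreasing rearrangement. There is only one of them if $S_t$ is eventually constant, or if the $s$-th and $(s+1)$-th smallest entries of $\xi^\infty$ differ.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}: a vanishing variance}\label{app:collapse}
First let $b\in\ran A$. Then $r^{(t)}=0$ and $x^{(t)}$ is constant for $t\ge1$, so $\epsilon_t\to0$. By~\eqref{eq:xi} and~\eqref{eq:M}, the ratio $\lambda=\alpha/\beta$ obeys
\[
\lambda'=\sqrt{\frac{(m-s)q\lambda}{m+sq\lambda}} .
\]
This map is increasing and bounded, and it exceeds $\lambda$ for small $\lambda>0$. So $\lambda_t$ is monotone and has a finite positive limit. Hence $\xi^{(t)}$ tends to a positive multiple of $\ind$, and $\alpha_t,\beta_t\to0$. All claims of the theorem follow.

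From now on, $\|b-Ax\|^2\ge m\rho^2$ for all $x$ and some $\rho>0$. Put $\sigma=\min(\alpha,\beta)$ and $\omega=\max(\alpha,\beta)$, and assume that $\inf_t\sigma_t=0$. We call the corresponding mixture components \emph{narrow} and \emph{wide}. Let $\nu=\ind-\pi$ if $\alpha\le\beta$, and $\nu=\pi$ otherwise. For $t\ge1$, \eqref{eq:M} reads
\begin{equation}\label{eq:M2}
\begin{split}
\|\nu\|_1\,\sigma^2&=\epsilon_{t-1}+\textstyle\sum_e\nu_er_e^2,\\
\|\ind-\nu\|_1\,\omega^2&=\epsilon_{t-1}+\textstyle\sum_e(1-\nu_e)r_e^2 .
\end{split}
\end{equation}
Adding the two lines gives $\omega\ge\rho$. If $\sigma\le\rho/2$, the last sum is at least $3m\rho^2/4$; since $r$ is bounded, we then have $\|\ind-\nu\|_1\ge c$ and $\omega\le C$.

If $\sigma<\omega$, the next classification gives the wide component probabilities that are ordered like the numbers $r_e'^2$. By Chebyshev's sum inequality, its next variance is at least $\|r'\|^2/m\ge\rho^2$. So, whenever $\sigma'<\rho$, the component that is narrow at time $t+1$ had standard deviation $\sigma$ at time $t$. Its posterior $\eta$, which is $\ind-\xi'$ or $\xi'$, then satisfies
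\begin{equation}\label{eq:eta}
\frac{\eta_e}{1-\eta_e}\asymp\frac\omega\sigma\exp\Big(-\frac{r_e'^2}{2\sigma^2}\Big).
\end{equation}
If $\alpha$ is narrow, $\nu'$ arises from $\eta$ by raising the $s$ largest entries to one. If $\beta$ is narrow, it arises by zeroing the $s$ smallest.

\emph{Step 1: $\sigma_t\to0$.}
Consider the infinitely many times at which $\sigma'$ is a new minimum and is smaller than $\min(1,\rho/2)$. By~\eqref{eq:M2}, some edge has $|r'_e|\le\sigma'\le\sigma$. Thus $\max_e\nu'_e\ge\max_e\eta_e\ge c$ by~\eqref{eq:eta}, and $F_{t+1}\le c\log\sigma'+C$ by~\eqref{eq:size}. So the nonincreasing sequence $F_t$ tends to $-\infty$. Since $F_t\ge m\log\sigma_t$, we get $\sigma_t\to0$. Below, $t$ is large; the narrow component no longer changes, and $\omega\asymp1$.

\emph{Step 2: the classification becomes binary.}
By Lemma~\ref{lem:wls} and Proposition~\ref{prop:descent}, $w_e|r'_e|\le K\|r'\|_w^2\le K\|r\|_w^2\le Km$. Therefore
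\begin{equation}\label{eq:current}
\nu_e|r'_e|\le C\sigma^2 .
\end{equation}
Let $Z_t=\{e:\nu_e\ge\sigma\}$. On $Z_t$ we have $|r'_e|\le C\sigma$, and hence $\eta_e\ge1-C\sigma$ by~\eqref{eq:eta}. The projection lowers entries only when $\beta$ is narrow, and then it keeps the $m-s\ge|Z_t|$ largest. So at least $|Z_t|$ entries of $\nu'$ are at least $1-C\sigma$. Consequently $|Z_t|$ is eventually nondecreasing, hence eventually equal to some $k$, and $\nu^{(t)}-\ind_{Z_t}\to0$. Here $k\ge1$ by Step~1, and $k<m$ because $\|\ind-\nu\|_1\ge c$.

In particular, the rearrangement of $\pi^{(t)}$ converges. An edge can leave $Z_t$ only if $\beta$ is narrow and the edge is zeroed although $\xi'_e\ge1-C\sigma$. In that event the $m-s+1$ largest entries of $\xi'$ are within $C\sigma$ of one, so $k=m-s$. Thus, if $\pi^{(t)}$ does not converge, then
\begin{equation}\label{eq:tie}
\beta\text{ is narrow and }Z_t=\E\setminus S_t\text{ for large }t,
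\end{equation}
and the run has a persistent tie.

\emph{Step 3: $\sigma_t^2\asymp\epsilon_t\asymp1/\log t$.}
By~\eqref{eq:eps}, $\epsilon_t\ge1/\log t$. Hence $\sigma_t^2\ge c/\log t$ by~\eqref{eq:M2}, and $F_t\ge-C\log\log t$. The weights are at least $\omega^{-2}\ge c$, so~\eqref{eq:descent} gives
\[
\sum_{t/2\le j<t}\|x^{(j+1)}-x^{(j)}\|^2\le C\log\log t .
\]
One of these increments is at most $t^{-1/3}$, and~\eqref{eq:eps} yields $\epsilon_t\le C/\log t$.

Next we bound each term $\nu'_er_e'^2$. The set $Z_{t+1}$ carries $k$ smallest values of $|r'_e|$. These are at most $C\sigma^2$, because~\eqref{eq:current} gives this bound on the $k$ edges of $Z_t$. Outside $Z_{t+1}$ we have $\nu'_e\le\min(\sigma',\eta_e)$. There the term is at most $\sigma'\sigma^{3/2}$ if $r_e'^2\le\sigma^{3/2}$, and at most $C\sigma^4$ otherwise, by~\eqref{eq:eta}. Since $\|\nu'\|_1\ge\frac12$, \eqref{eq:M2} gives $\sigma'^2\le C(\epsilon_t+\sigma^4+\sigma'\sigma^{3/2})$. Absorbing the last term,
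\[
\sigma'^2\le C(\epsilon_t+\sigma^3)\le\frac C{\log t}+\frac{\sigma^2}2 ,
\]
so $\sigma_t^2\log t$ is bounded.

\emph{Step 4: the residuals converge.}
For $T\subseteq\E$, let $r[T]$ be the shortest residual that vanishes on $T$, if such a residual exists. There are finitely many vectors $r[T]$. Suppose that $(r^{(t)},r^{(t+1)})\to(\bar r,\bar r')$ along a subsequence, and let $T$ be the zero set of $\bar r$. The rescaled weights
\[
v=\omega^2w=\ind+(\omega^2/\sigma^2-1)\,\nu
\]
are at least one. Along the subsequence, an edge $e\notin T$ is eventually outside $Z_t$. By~\eqref{eq:eta} and Step~3, it has $\nu_e\le\exp(-c/\sigma_{t-1}^2)=o(\sigma_t^2)$, so $v_e\to1$. Lemma~\ref{lem:wls} gives
\[
\|r'\|^2+\|r'-r[T]\|^2\le\|r'\|_v^2+\|r'-r[T]\|_v^2=\|r[T]\|_v^2 ,
\]
and in the limit
\begin{equation}\label{eq:sandwich}
\|\bar r'\|^2+\|\bar r'-r[T]\|^2\le\|r[T]\|^2=\|\bar r\|^2-\|\bar r-r[T]\|^2 .
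\end{equation}
If $\|r^{(t)}\|$ did not converge, there would be a level $\ell$, different from the norms of all the vectors $r[\cdot]$, with $\|r^{(t)}\|\le\ell\le\|r^{(t+1)}\|$ infinitely often. Then~\eqref{eq:sandwich} would give $\ell\le\|\bar r'\|\le\|r[T]\|\le\|\bar r\|\le\ell$, a contradiction. So $\|r^{(t)}\|$ converges, and~\eqref{eq:sandwich} forces $\bar r=\bar r'=r[T]$. By Lemma~\ref{lem:ost}, $r^{(t)}$ converges to some $r^\infty$, which is the shortest residual vanishing on the zero set of $r^\infty$.

Finally, \eqref{eq:M2} gives $\omega_t^2\to\|r^\infty\|^2/(m-k)$. Both denominators in~\eqref{eq:M} stay away from zero, so~\eqref{eq:fix2} holds in the limit.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:distrib}: the distributed iteration}\label{app:distrib}
Consider $F$ with $\epsilon=0$ and $\alpha,\beta$ fixed. It is quadratic in $x$, with gradient $-A^\top Wr$ and Hessian $L_W$ of norm at most $\|A\|^2/\alpha^2$. The gradient step in~\eqref{eq:dalgo} therefore lowers $F$ by at least
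\[
\Big(\frac1\tau-\frac{\|A\|^2}{2\alpha^2}\Big)\|x'-x\|^2 ,
\]
and the update of $\pi$ minimizes $F$ over $[0,1]^\E$. Moreover $\ind^\top x^{(t)}=0$ and $F\ge\|r\|^2/(2\beta^2)+m\log\alpha$. So $x^{(t)}$ is bounded and its increments tend to zero. Every accumulation point thus satisfies $x=\widehat x(w)$ with $\pi=\xi(x,\alpha,\beta)$. Let $\F$ be generated by $p,\alpha,\beta$, and the entries of $b$. By~\eqref{eq:xi}--\eqref{eq:wls}, the entries of $x$, and then those of $y$, lie in $\F(\e^{y_e}:e\in\E)$. By Lemma~\ref{lem:count} there are countably many accumulation points. By Lemma~\ref{lem:ost}, $x^{(t)}$ converges, and so does $\pi^{(t)}=\xi(x^{(t)},\alpha,\beta)$.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:ties}: ties under fixed priorities}\label{app:ties}
Suppose that $\pi^{(t)}$ does not converge. We show that $b$ lies in a null set that does not depend on $\alpha_0,\beta_0$. By Theorem~\ref{thm:main}, $S_t$ takes two different values $S$ and $\tilde S$ infinitely often. Call a set of $s$ edges admissible at time $t$ if it carries $s$ smallest entries of $\xi^{(t)}$. The rule selects the lexicographically first admissible set. Since $\xi^{(t)}_e$ is a strictly monotone or constant function of $|r^{(t)}_e|$, we cannot have
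\begin{equation}\label{eq:equal}
\textstyle\sum_{e\in S}|r^{(t)}_e|=\sum_{e\in\tilde S}|r^{(t)}_e|\quad\text{for all large }t,
\end{equation}
as the two sets would then be admissible at the same large times. Circulations vanish on bridges, hence so does $r^{(t)}$. Therefore $b\notin\ran A$ and, exchanging the two sets if necessary, $S\setminus\tilde S$ contains an edge $f$ that is not a bridge.

\emph{Case 1: $\alpha_\infty,\beta_\infty$ are positive and different.}
Both sets carry $s$ smallest entries of $\xi^\infty$, so $|r^\infty_e|$ has a single value $\gamma$ on their symmetric difference. Subtracting the normal equations of the two corresponding fixed points shows that the entrywise product $g=(\ind_S-\ind_{\tilde S})\,r^\infty$ is a circulation. Thus $g^\top r^{(t)}=g^\top r^\infty=0$. If $\gamma>0$, this gives~\eqref{eq:equal}. Hence there is a fixed point with $r_f=0$.

Move one endpoint of $f$ to a new node and set its measurement to zero. The same $r,\pi,\alpha,\beta$ then belong to a fixed point of the new problem, whose graph is connected. By Proposition~\ref{prop:count}, the measurements $(b_e)_{e\ne f}$ allow countably many $r$. Together with $r$ they determine $b_f$, through $\chi^\top b=\chi^\top r$ for a cycle vector $\chi$ of $\G$ containing $f$. The set of $b$ that admit a fixed point with $r_f=0$ is $\sigma$-compact, hence measurable, and it is null by Fubini's theorem.

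\emph{Case 2: $\alpha_\infty=\beta_\infty>0$.}
Now $\xi^\infty=p\ind$, and $r^\infty$ is the orthogonal projection of $b$ on $\ker A^\top$. The same set is selected whenever $\alpha=\beta$. So one of $S,\tilde S$ is selected infinitely often with $\alpha\ne\beta$, and it carries $s$ smallest or $s$ largest values of $|r^\infty_e|$. By~\eqref{eq:fix2}, the means of $(r_e^\infty)^2$ on and off this set agree, so all $|r^\infty_e|$ are equal. This confines $b$ to finitely many proper subspaces, unless $\ker A^\top$ is spanned by a vector in $\{\pm1\}^\E$, that is, unless $\G$ is a cycle.

On a cycle, $|r'_e|$ is proportional to $1/w_e$. Whatever the order of $\alpha$ and $\beta$, $\xi'_e$ is then a nondecreasing function of $\pi_e$. Since $\pi^{(0)}=0$, the first $s$ edges are selected at every time, contrary to $S\ne\tilde S$.

\emph{Case 3: $\alpha_\infty\beta_\infty=0$.}
By~\eqref{eq:tie}, $r^\infty$ vanishes outside $S$ and outside $\tilde S$; in particular $r^\infty_f=0$. When $S_t=S$, the weights $v$ of Step~4 equal one on $S$, so $\|r^{(t+1)}\|\le\|r[\E\setminus S]\|$. Hence $r^\infty=r[\E\setminus S]$. The data $b$ for which $r[\E\setminus S]$ exists and vanishes at $f$ form a linear subspace. This subspace is proper: for $b=\ind_{\{f\}}\notin\ran A$, the vector $r=r[\E\setminus S]$ exists and is orthogonal to $b-r$, so $r_f=\|r\|^2>0$.\hfill\IEEEQED

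\end{document}
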